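\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Limit theorems for minimum weight many-to-one matchings\\ with independent or geometric weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum weight of a many-to-one matching in the complete bipartite graph $K_{n,m}$, with $n/m\to\alpha>1$, in two models. In the first, the weights are i.i.d., have a finite moment of some positive order, and have distribution function asymptotic to $t^q$ at zero, for an arbitrary $q>0$. In the second, they are an arbitrary positive power of the distances between independent uniform points on a flat torus of any dimension. In both models we prove that the rescaled mean and variance converge to positive constants and that the minimum weight satisfies a central limit theorem. For independent weights we evaluate both constants through a concave variational problem. This extends Khandwawala's theorem on the limit of the mean for exponential weights. The proofs combine exact finite-size formulas with the supermodularity of the optimal cost.
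\end{abstract}

\section{Introduction}
This paper concerns the distribution of the optimal cost in the many-to-one matching problem. Let $A$ and $B$ have $n$ and $m$ elements, with $n>m$, and give each edge $(i,j)\in A\times B$ a weight $\xi_{ij}\ge0$. A many-to-one matching is a set of edges that meets each vertex of $A$ exactly once and each vertex of $B$ at least once. We write $M_{n,m}$ for the least total weight of such a set. Thinking of the weights as a matrix, we call the vertices of $A$ \emph{rows} and those of $B$ \emph{columns}.

For independent exponential weights of mean 1 and $m=\lceil n/\alpha\rceil$, $\alpha>1$, Khandwawala \cite{Kha} proved that $\E M_{n,m}$ converges to an explicit constant. Limits of this kind were already known for assignment \cite{Ald} and edge-cover \cite{HW}. For those two problems the theory now includes other weight distributions \cite{Was12,Lar} and central limit theorems \cite{Cao,Mor}.

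We develop such a theory for many-to-one matchings with $n/m\to\alpha>1$. We obtain the limit of the mean, the limit of the variance, and a Gaussian limit law. We do so for i.i.d.\ weights with $\Prob(\xi\le t)\sim t^q$ at zero and a finite moment of some positive order. We also do so for the dependent weights given by powers of distances between uniform points on a torus. The second model is suggested by the applications, which we recall first.

\section{Weights arising in applications}
In the restriction scaffold problem of Ben-Dor et al.\ \cite{BKS}, the vertices are points on a line, namely logarithms of DNA fragment lengths, and a weight is the distance between two points. In the surjection distance of Eiter and Mannila \cite{EM}, the vertices are points of a metric space. In both cases the weights are strongly dependent.

The mean-field approximation proposed in \cite{Kha} keeps only the frequency of short distances. It replaces points in dimension $d$ by independent weights with $\Prob(\xi\le t)\approx t^d$ near zero. The exponential weights analyzed there correspond to $d=1$. We treat every exponent, and we also treat the geometry itself in the case of uniform points on a torus. The approximation turns out to give a lower bound on the expected geometric cost.

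\section{Background and overview of the methods}
The proof in \cite{Kha} uses Aldous's objective method \cite{Ald} and an explicit solution of a recursive distributional equation. For exponential weights, Hessler and W\"astlund \cite{HW} give finite-size formulas for polymatroid flow problems, a class that contains ours. For the exponential assignment problem, W\"astlund found the variance \cite{Was10} and a recursion for the moment generating function \cite{Was26}. Cao \cite{Cao} proved central limit theorems for edge-cover and diluted matching, and Mordant \cite{Mor} proved one for assignment with uniform weights.

Geometric matching with equal numbers of points is sensitive to the dimension \cite{AKT,BB}. Fluctuations of the quadratic cost on the torus are studied in \cite{FM} for dimensions two to four, and in \cite{Feng}, which proves a central limit theorem in dimensions five and higher. For ordinary matching with a linear surplus on one side, Kanoria \cite{Kan} determined the order of the mean.

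Our first tool is an exact representation of the cost. Xu \cite[Theorem 2]{Xu} showed that the expected assignment cost for i.i.d.\ rows is the expected value of a semidiscrete transport problem with Dirichlet masses. We need the variance too, and obtain it from a formula for the Laplace transform. That formula rests on the fact that a mixed volume of coordinate simplices is the value of an assignment problem. This fact, with the proof by duality that we recall, appears in the work of Feng, Hong, Li and Wei \cite{FHLW}.

Our second tool is that second differences of the optimal cost have fixed signs, an observation that goes back to Shapley \cite{Sha}; see also \cite{Top}. We use the signs to control the conditional variances in a martingale expansion of the kind used by Kesten and Lee \cite{KL}. The control is available when the limiting mean is differentiable in $\alpha$, and the semidiscrete problem lets us prove that it is. Deducing locality from monotonicity and differentiability, as in Section~\ref{sec:geovar}, is an idea of Lebowitz and Martin-L\"of \cite{LM}.

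\section{Contributions of this paper}
The main contribution is Theorem~\ref{thm:main}. To our knowledge, no limit law was known for the cost of many-to-one matching, even for exponential weights, and the limit of the mean was known only in the exponential setting. The geometric result holds in every dimension and for every positive power of the distance. The argument for asymptotic normality needs no rate of decay of correlations, and it is the same in both models.

Theorem~\ref{thm:exact} is a tool. Its formula for the mean is a case of Xu's identity, and its Laplace transform is an application of the mixed volume identity credited above. We have not seen its variance formula elsewhere.

We do not treat $\alpha=1$, and we do not evaluate the geometric constants. The belief propagation theorem of \cite{Kha} is neither used nor extended.

\section{Main results}
Fix $q>0$. The two models are as follows.
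\begin{description}
\item[Model I.] The weights are i.i.d., $\Prob(\xi_{11}\le t)/t^q\to1$ as $t\downarrow0$, and $\E\xi_{11}^\delta<\infty$ for some $\delta>0$.
\item[Model G.] The points $X_i$, $i\in A$, and $Y_j$, $j\in B$, are independent and uniform on $\R^d/\mathbf Z^d$, $d\ge1$. The weights are $\xi_{ij}=(\omega_d|X_i-Y_j|^d)^{1/q}$, where $\omega_d$ is the volume of the unit ball.
\end{description}
A weight in Model G is a multiple of $|X_i-Y_j|^p$, with $p=d/q$. The multiple is chosen so that $\Prob(\xi_{11}\le t)=t^q$ for small $t$.

\begin{theorem}\label{thm:main}
Let $m\to\infty$ and $n/m\to\alpha\in(1,\infty)$. In each model there are constants $c(\alpha),\sigma^2(\alpha)\in(0,\infty)$ such that
\[
m^{1/q-1}\E M_{n,m}\to c(\alpha),\qquad m^{2/q-1}\Var M_{n,m}\to\sigma^2(\alpha),
\]
and
\[
m^{1/q-1/2}\,(M_{n,m}-\E M_{n,m})\xrightarrow{\ D\ }N(0,\sigma^2(\alpha)).
\]
Besides $\alpha$, the constants depend only on $q$ in Model I, and on $q$ and $d$ in Model G.
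\end{theorem}

Our second result identifies the constants of Model I. Let $Z,Z_1,Z_2,\dots$ be independent exponential variables of mean 1. Let $(t_i)$ be an independent Poisson process on $\R_+$ whose mean number of points in $[0,t]$ is $t^q$. Let $\mathcal N$ be the set of measurable $\nu:\R_+\to\R_+$ for which all moments of $\nu(Z)$ are finite. For $\nu\in\mathcal N$ put
\[
u_\nu=\min_i\{t_i-\nu(Z_i)\},\qquad \cF(\nu)=\E[Z\nu(Z)]+\alpha\E u_\nu .
\]
Note that
\begin{equation}\label{eq:tail}
\Prob(u_\nu>s)=\exp\bigl(-\E[(s+\nu(Z))_+^q]\bigr),\qquad s\in\R.
\end{equation}

\begin{theorem}\label{thm:const}
Let $\alpha>1$.
\begin{enumerate}
\item[(a)] $\cF$ has a maximizer $\nu\in\mathcal N$, unique up to null sets. In Model I,
\begin{equation}\label{eq:const}
c(\alpha)=\cF(\nu),\qquad
\sigma^2(\alpha)=\alpha\Var u_\nu+\Var\int_0^Z\nu(z)\,dz-\E[Z\nu(Z)^2].
\end{equation}
\item[(b)] If $q=1$, then $\nu(z)=\alpha^{-1}\bigl(\log\frac{\alpha e^z-1}{\gamma}\bigr)_+$, where $\gamma=w_oe^{w_o}$ and $w_o>0$ solves $w_o+e^{-w_o}=\alpha$.
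\item[(c)] For all $n>m$, $\E M_{n,m}$ in Model G is at least its value for i.i.d.\ weights with the same marginal law. Hence $c(\alpha)$ in Model G is at least $c(\alpha)$ in Model I with the same $q$.
\end{enumerate}
\end{theorem}

For exponential weights, the first limit in Theorem~\ref{thm:main} is the one in \cite[Theorem 1]{Kha}. As a consistency check, putting $q=\alpha=1$ and $\nu(z)=\log(e^z-1)$ formally in \eqref{eq:const} gives the assignment constants $\zeta(2)$ and $4\zeta(2)-4\zeta(3)$.

The third result holds at finite size. For $\xi,v\in\R_+^m$ and a probability measure $\mu$ on $\R_+^m$, write
\[
u_\xi(v)=\min_{j\le m}(\xi_j-v_j),\qquad U(v)=\int u_\xi(v)\,\mu(d\xi),\qquad\Gamma_n=Z_1+\dots+Z_n .
\]
By convention $v_j=0$ for $j>m$.

\begin{theorem}\label{thm:exact}
Let $n>m$, and let the rows be i.i.d.\ with any law $\mu$ on $\R_+^m$. For $t>0$,
\begin{equation}\label{eq:laplace}
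\E e^{-tM_{n,m}}=\E\left[\left(\inf_{v\in\R_+^m}\frac{\Gamma_n\int e^{-tu_\xi(v)}\mu(d\xi)}{\sum_{j\le n}Z_je^{tv_j}}\right)^{\!n}\,\right].
\end{equation}
If $\mu$ has bounded support, then
\begin{equation}\label{eq:psi}
\Psi_n=\max_{v\in\R_+^m}\Bigl\{\sum_{j\le m}Z_jv_j+\Gamma_nU(v)\Bigr\}
\end{equation}
has an almost surely unique maximizer $\hat v$. Moreover $\E M_{n,m}=\E\Psi_n$, and
\begin{equation}\label{eq:var}
\Var M_{n,m}=\Var\Psi_n+n\E\bigl[\Var_\mu u_\xi(\hat v)\bigr]-\E\sum_{j\le n}Z_j\bigl(\hat v_j+U(\hat v)\bigr)^2 .
\end{equation}
\end{theorem}

\section{Dual potentials}
Write $\xi_i$ for row $i$, $\xi_i^*$ for its smallest entry, and $u_i=u_{\xi_i}$. The matching problem is a linear program with a totally unimodular matrix, so duality gives
\begin{equation}\label{eq:dual}
M_{n,m}=\max_{v\in\R_+^m}\Bigl\{\sum_jv_j+\sum_iu_i(v)\Bigr\}.
\end{equation}
For an optimal $v$, every edge of an optimal matching satisfies $\xi_{ij}=u_i(v)+v_j$.

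We call \eqref{eq:dual} the \emph{discrete} problem and \eqref{eq:psi} the \emph{semidiscrete} problem. Both maximize a function
\[
\Phi(v)=\sum_je_jv_j+\int u_\xi(v)\,\rho(d\xi),\qquad v\in\R_+^m .
\]
In the first, $e_j=1$ and $\rho=\sum_i\delta_{\xi_i}$. In the second, $e_j=Z_j$ and $\rho=\Gamma_n\mu$. Put $e(S)=\sum_{j\in S}e_j$. We shall use the coordinatewise relations
\begin{equation}\label{eq:lattice}
u_\xi(v\vee v')=\min\{u_\xi(v),u_\xi(v')\},\qquad u_\xi(v\wedge v')\ge\max\{u_\xi(v),u_\xi(v')\}.
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that all $e_j>0$, and that $\rho$ is a finite measure on $[0,b]^m$ of mass greater than $e(B)$.
\begin{enumerate}
\item[(a)] The maximizers of $\Phi$ lie in $[0,b]^m$, and there is a least one, $\hat v$.
\item[(b)] If $S\subset\{j:\hat v_j>0\}$, then $\rho\{\xi:\text{every column attaining }u_\xi(\hat v)\text{ is in }S\}\le e(S)$.
\item[(c)] If $v'$ is a maximizer for $(e,s\rho)$ with $s>1$, then $v'\le\hat v$.
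\end{enumerate}
\end{lemma}
\begin{proof}
(a) Raise all coordinates below $\max_jv_j-b$ to that level; this leaves $u_\xi$ unchanged. Then subtract the smallest coordinate from all coordinates. The result lies in $[0,b]^m$, and each operation strictly increases $\Phi$ unless it fixes $v$. So the maximizers form a nonempty compact subset of $[0,b]^m$. By \eqref{eq:lattice} this set is closed under $\wedge$.

(b) Lower $\hat v$ by $\epsilon$ on $S$. No $u_\xi$ decreases, and for $\xi$ in the given set it increases by $\epsilon$ once $\epsilon$ is small. Use optimality, divide by $\epsilon$, and let $\epsilon\downarrow0$.

(c) Put $I(v)=\int u_\xi(v)\,d\rho$ and $a=\sum_je_j(v'_j-\hat v_j)_+$. Optimality of the two vectors and \eqref{eq:lattice} give
\[
a\le I(\hat v)-I(\hat v\vee v')\le I(\hat v\wedge v')-I(v')\le a/s .
\]
Hence $a=0$.
\end{proof}

We also need a relaxed cost. Take a set $I$ of rows and a set $J$ of columns with $|I|\ge|J|\ge1$, a level $\theta\in(0,\infty]$, and caps $\lambda_j\in[0,\infty]$. Define
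\[
M^{\theta,\lambda}(I,J)=\max_{0\le v_j\le\lambda_j}\Bigl\{\sum_{j\in J}v_j+\sum_{i\in I}\min\{\theta,u_i(v)\}\Bigr\},
\]
with $u_i$ computed over $J$. Thus $M^{\infty,\infty}$ is the optimal cost. Write $D_z$ for the increment caused by adding a vertex $z$.

\begin{lemma}\label{lem:sign}
If $z$ is a column, then $D_zM^{\theta,\lambda}(I,J)$ is nondecreasing in $J$ and $\lambda$ and nonincreasing in $I$ and $\theta$, as long as the costs are defined. If $z$ is a row, all four directions are reversed. In particular, $D_wD_zM^{\theta,\lambda}$ is nonnegative when $w$ and $z$ are on the same side, and nonpositive otherwise.
\end{lemma}
\begin{proof}
Every assertion is a case of
\[
M^{\theta\wedge\theta',\lambda\vee\lambda'}(I\cap I',J\cup J')+M^{\theta\vee\theta',\lambda\wedge\lambda'}(I\cup I',J\cap J')
\ge M^{\theta,\lambda}(I,J)+M^{\theta',\lambda'}(I',J').
\]
Let $v,v'$ be optimal on the right, extended by $-\infty$ to absent columns. Represent the level by an extra column of weight zero, with $v_0=-\theta$ and $v'_0=-\theta'$, which is left out of $\sum_jv_j$. Use $v\vee v'$ and $v\wedge v'$ in the two problems on the left. The column sums on the two sides agree. For a row in $I\cap I'$, add the two relations in \eqref{eq:lattice}. For a row in only one of $I,I'$, use the second relation.
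\end{proof}

\section{Exact formulas at finite size}
We use the following properties of the mixed volume $V$ of $n$ convex compact sets in $\R^n$ \cite[Section 5.1]{Sch}. It is monotone under inclusion and Minkowski linear in each argument, and $V(K,\dots,K)=\vol K$. For segments, $n!\,V([0,x_1],\dots,[0,x_n])=|\det(x_1,\dots,x_n)|$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Append $n-m$ columns, each with weight $\xi_i^*$ in row $i$. Then $M=M_{n,m}$ is the minimum cost of a perfect matching in the enlarged matrix. Put $y_{ij}=e^{-t\xi_{ij}}$. For $y\in(0,\infty)^n$, let $\Delta(y)$ be the simplex with vertex $0$ and with vertex $y_j$ on the $j$th axis for each $j$. Then
\begin{equation}\label{eq:mixed}
e^{-tM}=n!\,V(\Delta(y_1),\dots,\Delta(y_n)).
\end{equation}
Indeed, an optimal matching selects an axis segment in each simplex, which gives ``$\le$''. Assignment duality supplies $a_i,b_j>0$ with $y_{ij}\le a_ib_j$ and $\prod a_i\prod b_j=e^{-tM}$. Hence $\Delta(y_i)\subset a_i\Delta(b)$, which gives ``$\ge$''.

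Suppose first that $\mu$ has finite support. By linearity, $\E e^{-tM}=n!\vol K$, where $K$ is the Minkowski average of $\Delta(y)$ under $\mu$. The vector $W=(Z_j/\Gamma_n)_{j\le n}$ is uniform on the standard simplex and independent of $\Gamma_n$. Polar integration gives $n!\vol K=\E R_t(W)^n$, where $R_t(w)=\max\{r:rw\in K\}$. The support function of $K$ is $h(s)=\int\max_j(s_jy_j)_+\,d\mu$. Therefore
\[
R_t(w)=\inf_{s\in(0,\infty)^n}\frac{h(s)}{\sum_jw_js_j}.
\]
By homogeneity we may assume $\max_{j>m}s_j=1$. Raising all coordinates below 1 to 1 then leaves $h$ unchanged and increases the denominator. Putting $s_j=e^{tv_j}$ gives \eqref{eq:laplace}.

The infimum in \eqref{eq:laplace} is at most 1. It changes by at most $\epsilon/\min_jW_j$ if every $y_{ij}$ changes by at most $\epsilon$. Approximation by finitely supported laws proves \eqref{eq:laplace} in general.

Now let $\mu$ be supported in $[0,b]^m$. The two operations in the proof of Lemma~\ref{lem:dual}(a) do not increase the ratio in \eqref{eq:laplace}, so we may restrict $v$ to $[0,b]^m$. Uniformly in $w$ and $v$, the logarithm of the ratio is
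\[
-t\,T(w,v)+\tfrac12t^2Q(w,v)+O(t^3),
\]
where
\[
T(w,v)=\sum_jw_jv_j+U(v),\qquad Q(w,v)=\Var_\mu u_\xi(v)-\Var_wv .
\]
Here $\Var_wv$ is the variance of $(v_j)_{j\le n}$ under the probability vector $w$.

The function $\max_vT(w,v)$ is convex in $(w_1,\dots,w_m)$, and each maximizer is a subgradient. So the maximizer $\hat v$ is almost surely unique, and it depends only on $W$. Write $T$ and $Q$ for the values at $(W,\hat v)$. By compactness,
\[
\log R_t(W)=-tT+\tfrac12t^2Q+o(t^2),
\]
and the error divided by $t^2$ is uniformly bounded. Comparing coefficients in \eqref{eq:laplace} gives $\E M=n\E T$ and $\E M^2=n^2\E T^2+n\E Q$.

Since $\Psi_n=\Gamma_nT$ with independent factors, $\E\Psi_n=n\E T$ and $\E\Psi_n^2=n(n+1)\E T^2$. Finally,
\[
\Var_W\hat v+T^2=\sum_{j\le n}W_j(\hat v_j+U(\hat v))^2,
\]
and \eqref{eq:var} follows.
\end{proof}

\section{Moments of the potentials}
From now on we multiply all weights by $m^{1/q}$, keep the notation $\xi_{ij}$, and write $M$ for the resulting cost. In Model I we first replace each weight by its minimum with 1; Section~\ref{sec:end} removes this truncation. In Model G the scaling amounts to working on a torus of volume $m$, with weights $\xi(x,y)=a|x-y|^p$, $a=\omega_d^{1/q}$. The letters $C$ and $\kappa$ denote positive constants, independent of $m$, that may change from line to line.

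Let $\pi(r)=\Prob(\xi_{11}\le r)$. In both models the weights are at most $bm^{1/q}$ for a constant $b$, and
\begin{equation}\label{eq:pi}
\pi(r)\le Cr^q/m\quad(r\ge0),\qquad \pi(r)\ge\kappa r^q/m\quad(0\le r\le bm^{1/q}).
\end{equation}
Each $\xi_{ij}$ is independent of the weights outside row $i$. It is also independent of the weights outside column $j$. In particular, the entries of any one row or column are i.i.d.

Let $\mu$ be the law of a row in Model I, and its conditional law given $(Y_j)$ in Model G. In Model G we apply Theorem~\ref{thm:exact} conditionally on $(Y_j)$. In both models $\mu\{\xi_j\le r\}=\pi(r)$.

\begin{lemma}\label{lem:mom}
Let $1<\alpha_0\le n/m\le\alpha_1$. Every absolute moment of the following variables is bounded uniformly in large $m$:
\begin{enumerate}
\item[(a)] $\hat v_1$, in the discrete and in the semidiscrete problem;
\item[(b)] $\xi^*$ and $u_\xi(\hat v)$, for a new random row $\xi$, in either problem;
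\item[(c)] $D_zM$, for a new random row or column $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $S_s=\{j:\hat v_j>s\}$ for $s\ge0$, and let $r>0$. Suppose that $\xi_j\le r$ for some $j\in S_{s+r}$. Then $u_\xi(\hat v)<-s$, so every column attaining this minimum is in $S_s$. Lemma~\ref{lem:dual}(b) gives
\begin{equation}\label{eq:level}
\rho\{\xi:\xi_j\le r\text{ for some }j\in S_{s+r}\}\le e(S_s).
\end{equation}

Fix $\beta>1$ with $\beta^3<\alpha_0$, and put $D=m\pi(r)\le m$. Call a row $\xi$ \emph{light} if $\sum_ke_k\ind\{\xi_k\le r\}\le\beta D$. Let $B_r$ be the set of columns $j$ with $\rho\{\xi\text{ light},\ \xi_j\le r\}<\beta^2D$. By \eqref{eq:level},
\[
\beta D\,e(S_s)\ge\int_{\text{light}}\sum_{j\in S_{s+r}}e_j\ind\{\xi_j\le r\}\,d\rho\ge\beta^2D\,e(S_{s+r}\setminus B_r).
\]
Iterating, for integers $k\ge1$,
\begin{equation}\label{eq:iter}
e(S_{kr})\le\beta^{-k}e(B)+\frac{\beta}{\beta-1}\,e(B_r).
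\end{equation}

We next show that $\Prob(1\in B_r)\le Ce^{-\kappa D}$. The mass $\rho\{\xi_1\le r\}$ is either binomial with parameters $(n,\pi(r))$ or equal to $\Gamma_n\pi(r)$. It is below $\beta^3D$ with probability at most $e^{-\kappa D}$. Given $\xi_1\le r$, we have for $0<s<1$
\[
\E\exp\Bigl(s\sum_ke_k\ind\{\xi_k\le r\}\Bigr)\le\frac1{1-s}\exp\frac{Ds}{1-s}.
\]
Taking $s$ small, such a row fails to be light with probability at most $Ce^{-\kappa D}$. In the semidiscrete case, discard the event $\Gamma_n>2n$, which has probability at most $e^{-\kappa m}$. The expected mass of rows with $\xi_1\le r$ that are not light is then at most $CDe^{-\kappa D}$. By Markov's inequality this mass exceeds $(\beta^3-\beta^2)D$ with probability at most $Ce^{-\kappa D}$. This proves the bound.

Take $r=k$ in \eqref{eq:iter}. Symmetry of the columns, the Cauchy--Schwarz inequality and \eqref{eq:pi} give
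\[
\E[e_1;\hat v_1>k^2]\le\beta^{-k}+Ce^{-\kappa k^q}
\]
for $k\le bm^{1/q}$. For larger $k$ the left side vanishes. For any event $H$ and any $\epsilon>0$ we have $\Prob(H)\le\epsilon+\E[Z_1;H]/\epsilon$. So in both problems $\Prob(\hat v_1>k^2)$ decays faster than any power of $k$.

(b) We have $u_\xi(\hat v)\le\xi^*$ and $\Prob(\xi^*>t)\le e^{-\kappa t^q}$. A union bound gives
\[
\Prob(u_\xi(\hat v)<-t)\le m\E[\pi(\hat v_1);\hat v_1>t]\le C\E[\hat v_1^q;\hat v_1>t].
\]

(c) For a row, $u_z(\hat v)\le D_zM\le\xi_z^*$. For a column, let $\hat v'$ be the discrete potential after its insertion. Extending $\hat v$ by zero and restricting $\hat v'$ give
\[
-\sum_i(\xi_i^*-\xi_{iz})_+\le D_zM\le\hat v'_z .
\]
The sum is at most $\sum_{k\ge1}kN_k$, where $N_k$ counts the rows with $\xi_{iz}\le k$ and $\xi_i^*>k-1$. The variable $N_k$ is at most a binomial variable of mean at most $Ck^q$, and $\Prob(N_k>0)\le Ck^qe^{-\kappa(k-1)^q}$. By Cauchy--Schwarz, $\sum_kk\|N_k\|_r$ is bounded for every $r\ge1$.
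\end{proof}

We shall sometimes change the number of columns by a bounded factor while keeping the scale $m^{1/q}$. This affects only the constants in Lemma~\ref{lem:mom}.

\section{Evaluating the constants for independent weights}\label{sec:ind}
In this section we consider Model I, with $n/m\to\alpha$. We write $\hat v$ for the semidiscrete maximizer.

\begin{lemma}\label{lem:unique}
Up to null sets, $\cF$ has at most one maximizer.
\end{lemma}
\begin{proof}
Let $\nu,\nu'$ be maximizers and $\bar\nu=(\nu+\nu')/2$. Since $2u_{\bar\nu}\ge u_\nu+u_{\nu'}$, equality holds almost surely.

Suppose that $\nu-\nu'$ is not almost everywhere constant. Then for some $s\in\R$ and $\eta>0$, both $I_1=\{\nu-\nu'\ge s+\eta\}$ and $I_2=\{\nu-\nu'\le s\}$ have positive measure. With positive probability no point has $t_i-\bar\nu(Z_i)<0$, while each of $I_1,I_2$ contains the mark $Z_i$ of a point with $t_i-\bar\nu(Z_i)\in[0,\eta/8]$. On this event,
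\[
u_{\bar\nu}\ge0,\qquad u_\nu\le\eta/8-(s+\eta)/2,\qquad u_{\nu'}\le\eta/8+s/2,
\]
which contradicts the equality. Hence $\nu-\nu'$ is a constant $s$. Then $0=\cF(\nu)-\cF(\nu')=(1-\alpha)s$.
\end{proof}

\begin{lemma}\label{lem:emp}
$\cF$ has a nondecreasing maximizer $\nu$. The empirical law $L_m$ of $(Z_j,\hat v_j)_{j\le m}$ converges in probability to the law of $(Z,\nu(Z))$, weakly and with all moments. In $L^2$,
\begin{equation}\label{eq:conv}
\frac{\Psi_n}m\to\cF(\nu),\quad U(\hat v)\to\E u_\nu,\quad \Var_\mu u_\xi(\hat v)\to\Var u_\nu,\quad \frac1m\sum_{j\le m}(\hat v_j-\nu(Z_j))^2\to0 .
\end{equation}
\end{lemma}
\begin{proof}
First consider deterministic vectors $v\in\R_+^m$ whose empirical laws converge, with all moments, to the law of a variable $V$. Then $\max_jv_j=o(m^{1/q})$, so
\[
\mu\{u_\xi(v)>s\}=\prod_j(1-\pi(s+v_j))\to\exp(-\E(s+V)_+^q).
\]
For $s>0$ we have $\mu\{u_\xi(v)>s\}\le e^{-\kappa s^q}$ and $\mu\{u_\xi(v)\le-s\}\le Cm^{-1}\sum_jv_j^q\ind\{v_j\ge s\}$. So all moments of $u_\xi(v)$ converge too.

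By Lemma~\ref{lem:mom}, $L_m$ is tight for the topology of weak convergence together with convergence of all moments. Pass to a subsequence and use Skorokhod's representation, so that $(L_m,\Gamma_n/m)$ converges almost surely. The first marginal of the limit of $L_m$ is exponential.

Since $U$ is symmetric, $Z_j>Z_k$ implies $\hat v_j\ge\hat v_k$; otherwise exchanging the two coordinates would increase $\Phi$. The limit therefore has monotone support. As its first marginal has no atoms, it is the law of $(Z,\nu(Z))$ for a nondecreasing $\nu\in\mathcal N$.

For bounded continuous $\nu'\ge0$, compare $\hat v$ with $(\nu'(Z_j))_{j\le m}$. The first paragraph gives $\cF(\nu)\ge\cF(\nu')$. Formula \eqref{eq:tail} and dominated convergence show that $\cF$ is continuous in $L^{q+2}(e^{-z}dz)$. So $\nu$ maximizes $\cF$ on $\mathcal N$.

By Lemma~\ref{lem:unique} the limit is deterministic and independent of the subsequence. This gives the first three limits in \eqref{eq:conv} in probability. The fourth follows by approximating $\nu$ in $L^2(e^{-z}dz)$ by bounded continuous functions. Lemma~\ref{lem:mom} upgrades all four to $L^2$.
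\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}(a), for the truncated weights]
Theorem~\ref{thm:exact} and \eqref{eq:conv} give $\E M/m\to\cF(\nu)$. Put $\bar u=\E u_\nu$ and $\Lambda(z)=\int_0^z\nu$. As a function of $Z_1,\dots,Z_n$, the variable $\Psi_n$ is convex and Lipschitz, with partial derivatives $\hat v_j+U(\hat v)$ almost everywhere.

The Poincar\'e inequality for independent standard exponentials \cite{BL} states that $\Var g\le4\E|\nabla g|^2$. With \eqref{eq:conv} it yields
\[
\Var\Bigl(\Psi_n-\sum_{j\le m}\Lambda(Z_j)-\bar u\,\Gamma_n\Bigr)=o(m).
\]
Hence $\Var\Psi_n/m\to\Var(\Lambda(Z)+\bar uZ)+(\alpha-1)\bar u^2$. By Lemmas \ref{lem:mom} and \ref{lem:emp}, the last sum in \eqref{eq:var}, divided by $m$, has expectation tending to $\E[Z(\nu(Z)+\bar u)^2]+(\alpha-1)\bar u^2$. Integration by parts gives $\operatorname{Cov}(\Lambda(Z),Z)=\E[Z\nu(Z)]$. All terms containing $\bar u$ now cancel in \eqref{eq:var}, leaving the second formula in \eqref{eq:const}.
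\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}(b)]
Let $\nu$ be the stated function. Using $1+\gamma=\alpha e^{w_o}$ and \eqref{eq:tail}, we find for $t\ge0$
\[
\Prob(\nu(Z)>t)=\frac{\alpha}{1+\gamma e^{\alpha t}},\qquad
\Prob(u_\nu>-t)=\frac{\gamma e^{\alpha t}}{1+\gamma e^{\alpha t}},\qquad
\Prob(u_\nu>t)=\frac{w_o}{\alpha}e^{-t}.
\]
These are the distributions found in \cite{Kha}, rescaled by $\alpha$. Put
\[
H(t)=\alpha\int_{-t}^\infty\Prob(u_\nu>s)\,ds=\log\frac{1+\gamma e^{\alpha t}}{\alpha},
\]
so that $H(\nu(z))=\max(z,w_o)$. Differentiating \eqref{eq:tail}, the derivative of $\cF$ at $\nu$ towards any $\nu'\in\mathcal N$ is
\[
\E\bigl[(\nu'-\nu)(Z)\,(Z-H(\nu(Z)))\bigr]=\E[\nu'(Z)(Z-w_o);Z\le w_o]\le0 .
\]
Since $\cF$ is concave, $\nu$ is the maximizer.
\end{proof}

\section{The geometric model}
\subsection{Convergence of the mean}\label{sec:local}
Fix $\theta\ge1$, and let $\ell$ be the distance at which the weight equals $2\theta$. Cut the torus into congruent cubes whose side tends to $\ell\theta^2$ as $m\to\infty$. Give column $j$ the cap $\lambda_j=0$ if $Y_j$ is within distance $\ell$ of the boundary of a cube, and $\lambda_j=\theta$ otherwise. Put $M_1=M^{\theta,\infty}$ and $M_2=M^{\theta,\lambda}$, so that $M\ge M_1\ge M_2$.

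Let $\hat v$ be the discrete potential. Using $\hat v\wedge\lambda$ in $M_2$ gives
\[
M-M_2\le\sum_j(\hat v_j-\lambda_j)_++\sum_i(\xi_i^*-\theta)_+ .
\]
Since $\Prob(\lambda_1=0)\le C\theta^{-2}$, Lemma~\ref{lem:mom} and Cauchy--Schwarz give, for large $m$,
\begin{equation}\label{eq:approx}
0\le\E(M-M_2)\le Cm/\theta ,
\end{equation}
with $C$ independent of $\theta$.

Edges longer than $\ell$ play no part in $M_2$. A column with a positive cap therefore interacts only with rows in its own cube. So $M_2$ is a sum of one term for each cube, and that term depends only on the points within distance $\ell$ of the cube. It is an almost everywhere continuous function of these points, bounded in absolute value by $\theta$ times their number.

If $n/m\to\alpha$, the points near a cube converge to independent Poisson processes of intensities $\alpha$ and 1. Hence $\E M_2/m$ has a limit that does not depend on the sequence. Letting $\theta\to\infty$ in \eqref{eq:approx} shows that $\E M/m$ converges to a constant $c(\alpha)$.

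\begin{proof}[Proof of Theorem~\ref{thm:const}(c)]
For fixed $(Z_j)$, the value $\Psi_n$ is a maximum of affine functions of $\mu$. The average of $\mu$ over $(Y_j)$ is the product of its marginals. Apply Jensen's inequality and Theorem~\ref{thm:exact}.
\end{proof}

\subsection{Stability of the potentials}
Write $\hat v^{(n)}$ for the maximizer in \eqref{eq:psi}. We use the same $(Z_j)$ and $(Y_j)$ for all $n$.

\begin{lemma}\label{lem:stab}
In either model, if $n_1/m\to\alpha$ and $n_2/m\to\alpha$, then $\E[U(\hat v^{(n_2)})-U(\hat v^{(n_1)})]\to0$.
\end{lemma}
\begin{proof}
In Model I this follows from \eqref{eq:conv}. In Model G, assume $n_1<n_2$, and put
\[
v=\hat v^{(n_1)},\qquad v'=\hat v^{(n_2)},\qquad \bar v=(v+v')/2,\qquad \delta=v-v' .
\]
By Lemma~\ref{lem:dual}(c), $\delta\ge0$. Identify a row with its position $x$, and define the nonnegative functions
\[
\psi(x)=u_x(v')-u_x(v),\qquad h(x)=2u_x(\bar v)-u_x(v)-u_x(v').
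\]
Let $z$ be an independent uniform point. By Lemma~\ref{lem:mom}(b), it suffices to prove that $\psi(z)\to0$ in probability. Comparing each of $v,v'$ with $\bar v$ gives
\begin{equation}\label{eq:h}
\int h\,d\mu\le\frac12\Bigl(\frac1{\Gamma_{n_1}}-\frac1{\Gamma_{n_2}}\Bigr)\sum_{j\le m}Z_j\delta_j .
\end{equation}
The right side tends to zero in probability, because $m^{-1}\sum_jZ_jv_j$ is tight.

Choose $\eta>0$ with $(1+\eta)^d<\alpha$. Let $Q$ and $Q^+$ be the balls about $z$ with radii $R$ and $(1+\eta)R$. Put $\kappa_0=(1-2^{-p})(\eta/(1+\eta))^p$. Let $G_R$ be the event that:
\begin{enumerate}
\item[(i)] every $x\in Q$ has a column within distance $\eta R/2$;
\item[(ii)] $v_j<\kappa_0\,\xi(z,Y_j)$ whenever $Y_j\notin Q^+$;
\item[(iii)] $Q^+$ contains at most $2|Q^+|$ columns, and $\sum_{Y_j\in Q^+}Z_j<\Gamma_{n_1}|Q|/m$.
\end{enumerate}
Then $\lim_{R\to\infty}\limsup_m\Prob(G_R^c)=0$. For (i), cover $Q$ by a bounded number of balls of radius $\eta R/4$. For (ii), the expected number of violations is at most $C\E[v_1^q;v_1\ge\kappa_0aR^p]$. For (iii), use Chebyshev's inequality and the choice of $\eta$.

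Work on $G_R$. For $x\in Q$ and $Y_j\notin Q^+$ we have $|x-Y_j|\ge\frac{\eta}{1+\eta}|z-Y_j|\ge\eta R$. By (ii), $\xi(x,Y_j)-v_j>a(\eta R/2)^p$. By (i), the minima $u_x(v)$, $u_x(v')$ and $u_x(\bar v)$ are therefore attained only by columns in $Q^+$. This has three consequences.

First, $\psi$ has a modulus of continuity on $Q$ that does not depend on $m$ or on the configuration.

Second, $\psi$ vanishes somewhere in $Q$. Indeed, apply Lemma~\ref{lem:dual}(b) to $S=\{j:Y_j\in Q^+,\ v_j>0\}$. By (iii), for some $x\in Q$ the minimum $u_x(v)$ is attained by a column with $v_j=0$. Then $v'_j=0$, so $\psi(x)=0$.

Third, if $j$ attains $u_x(\bar v)$, then $h(x)$ is the sum of the nonnegative numbers
\[
\xi(x,Y_j)-v_j-u_x(v)\quad\text{and}\quad \xi(x,Y_j)-v'_j-u_x(v').
\]
The second minus the first is $\delta_j-\psi(x)$. Hence, on $Q$,
\[
h(x)\ge\min_{j:\,Y_j\in Q^+}|\psi(x)-\delta_j| .
\]

Suppose now that $\psi(z)\ge\epsilon$. Then $\psi$ takes every value in $[0,\epsilon]$ on $Q$. By (iii), one of these values is at distance at least $\epsilon/(4|Q^+|)$ from all the $\delta_j$ with $Y_j\in Q^+$. The modulus of continuity gives $\int_Qh(x)\,dx\ge\kappa(R,\epsilon)>0$.

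The average of $\int_Qh(x)\,dx$ over $z$ is $|Q|\int h\,d\mu$, which tends to zero in probability by \eqref{eq:h}. Thus $\limsup_m\Prob(\psi(z)\ge\epsilon)\le\limsup_m\Prob(G_R^c)$. Let $R\to\infty$.
\end{proof}

\section{Differentiability of the limit}
Let $f(k,l)$ be the expected cost with $k$ rows and $l$ columns, the scale being $m^{1/q}$. By Lemma~\ref{lem:sign}, $f$ is convex in each variable. In both models we have shown that
\begin{equation}\label{eq:phi}
f(k,l)/m\to\phi(s,t)=t^{1-1/q}c(s/t)\qquad\text{if }(k/m,l/m)\to(s,t),\ s>t>0.
\end{equation}

\begin{lemma}\label{lem:diff}
The function $c$ is convex and differentiable on $(1,\infty)$. If $(k/m,l/m)\to(\alpha,1)$, then
\[
f(k+1,l)-f(k,l)\to\partial_s\phi(\alpha,1),\qquad f(k,l+1)-f(k,l)\to\partial_t\phi(\alpha,1).
\]
\end{lemma}
\begin{proof}
Convexity passes to the limit. Put $a_k=f(k+1,m)-f(k,m)=\E[\Psi_{k+1}-\Psi_k]$. Using each maximizer in the other problem,
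\[
\E[Z_{k+1}U(\hat v^{(k)})]\le a_k\le\E[Z_{k+1}U(\hat v^{(k+1)})].
\]
The left side equals $\E U(\hat v^{(k)})$, by independence. On the right, exchangeability lets us replace $Z_{k+1}$ by the average of $Z_{m+1},\dots,Z_{k+1}$. When $k/m\to\alpha$, the right side is therefore $\E U(\hat v^{(k+1)})+o(1)$. Lemma~\ref{lem:stab} now gives $a_{n_2}-a_{n_1}\to0$ whenever $n_1/m\to\alpha$ and $n_2/m\to\alpha$.

For fixed small $\epsilon>0$, convexity gives
\[
\liminf_m a_{\lfloor(\alpha+\epsilon)m\rfloor}\ge c'(\alpha+),\qquad \limsup_m a_{\lfloor(\alpha-\epsilon)m\rfloor}\le c'(\alpha-).
\]
Letting $\epsilon$ tend to zero slowly with $m$ shows that $c'(\alpha+)=c'(\alpha-)$.

So $\phi$ is differentiable. Each increment of $f$ lies between the backward and forward difference quotients over $\lfloor\epsilon m\rfloor$ steps. Apply \eqref{eq:phi} and let $\epsilon\downarrow0$.
\end{proof}

\section{Completing the proof of Theorem~\ref{thm:main}}
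Throughout this section $n/m\to\alpha$.

\subsection{A lower bound on the variance}
\begin{lemma}\label{lem:lower}
In both models, $\liminf\Var M/m>0$.
\end{lemma}
\begin{proof}
Let $x$ be row 1 and $y$ column 1. Write $M_{-x}$, $M_{-y}$ and $M_{-xy}$ for the costs with the indicated vertices removed. Each of these is independent of $\xi_{11}$. Put
\[
H=M-M_{-x}-M_{-y}+M_{-xy},\qquad h=\E[H\mid\xi_{11}].
\]
Then $h$ differs from $\E[M\mid\xi_{11}]$ by a constant. The weights are pairwise independent, so Bessel's inequality gives $\Var M\ge nm\Var h$. By Lemma~\ref{lem:diff}, $\E h\to0$.

Let $G=M_{-y}-M_{-xy}$, which is independent of $\xi_{11}$. Lemma~\ref{lem:sign} gives $H\le0$. Attaching $x$ to $y$ gives $M-M_{-x}\le\xi_{11}$. Thus $H\le-(G-\xi_{11})_+$.

In an optimal matching without $y$, at least $n-m$ rows share their column with another row. Deleting such a row saves at least its smallest weight. By symmetry of the rows,
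\[
\Prob(G\ge2\epsilon)\ge1-m/n-m\pi(2\epsilon).
\]
By \eqref{eq:pi}, this is at least $\epsilon$ for a small fixed $\epsilon$ and all large $m$. So $h\le-\epsilon^2$ on $\{\xi_{11}\le\epsilon\}$. Hence $\Var h\ge\pi(\epsilon)\epsilon^4/4\ge\kappa/m$ for large $m$.
\end{proof}

\subsection{Concentration of the conditional variances}
List the independent inputs as $z_1,\dots,z_N$. They are the $n$ rows in Model I, and $Y_1,\dots,Y_m$, $X_1,\dots,X_n$ in Model G. Fix $k$, and put $\omega=(z_i)_{i<k}$ and $\omega'=(z_i)_{i>k}$. For a vertex $z$ on the same side as $z_k$, let
\[
g(z)=\E[D_zM(\omega,\omega')\mid\omega].
\]
Below, $\int$ denotes integration in $z$ against the law of $z_k$. The $k$th martingale difference of $M$ is $\Delta_k=g(z_k)-\int g$. Its conditional variance is $V_k=\cV(g)$, where $\cV(g)=\int g^2-(\int g)^2$. By Lemma~\ref{lem:mom}, $\E\int g^4\le C$ and $\E\Delta_k^4\le C$.

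\begin{lemma}\label{lem:conc}
In both models, $\max_k\E|V_k-\E V_k|\to0$.
\end{lemma}
\begin{proof}
We smooth $g$ by adding vertices. Let $L=\lceil m^{3/4}\rceil$, and let $\zeta_1,\dots,\zeta_L$ be new independent copies of $z_k$. Put
\[
\tilde g(z)=\frac1L\sum_{l=0}^{L-1}\E[D_zM(\omega,\omega',\zeta_1,\dots,\zeta_l)\mid\omega].
\]
Lemma~\ref{lem:sign} gives $\tilde g\ge g$, and shows that the summands increase with $l$. So $\E\int|\tilde g-g|$ is at most a difference of two increments of $f$ in the same variable, at sizes within $L+1$ of $(n,m)$. By Lemma~\ref{lem:diff},
\begin{equation}\label{eq:smooth}
\E\int|\tilde g-g|\to0\quad\text{uniformly in }k.
\end{equation}

For a vertex $w$ of $\omega$, define $\tilde g^w$ in the same way with $w$ deleted. The difference $\tilde g-\tilde g^w$ is an average of terms $D_wD_zM$. By Lemma~\ref{lem:sign}, it has one sign for all $z$. Integrating in $z$ makes the sum over $l$ telescope:
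\[
\int|\tilde g-\tilde g^w|=\frac1L\Bigl|\E\bigl[D_wM(\omega\setminus w,\omega',\zeta_1,\dots,\zeta_L)-D_wM(\omega\setminus w,\omega')\bigm|\omega\bigr]\Bigr| .
\]
By Lemma~\ref{lem:mom}(c), the right side has $L^2$ norm at most $C/L$.

Let $[g]_K$ denote $g$ truncated to $[-K,K]$, and put $\cV_K(g)=\cV([g]_K)$. Then
\[
|\cV(g)-\cV_K(g)|\le3K^{-2}\int g^4,\qquad|\cV_K(g)-\cV_K(g')|\le4K\int|g-g'| .
\]
Since $\tilde g^w$ does not depend on $w$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[
\Var\cV_K(\tilde g)\le\sum_{w\in\omega}\E\bigl(\cV_K(\tilde g)-\cV_K(\tilde g^w)\bigr)^2\le CK^2m/L^2 .
\]
Together with \eqref{eq:smooth}, this yields $\limsup_m\max_k\E|V_k-\E V_k|\le C/K^2$. Let $K\to\infty$.
\end{proof}

\subsection{Convergence of the variance in the geometric model}\label{sec:geovar}
Let $M_1,M_2$ be as in Section~\ref{sec:local}, and let $z$ be a new random row or column. We first show that
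\begin{equation}\label{eq:local}
\lim_{\theta\to\infty}\limsup_m\E|D_zM-D_zM_2|=0 .
\end{equation}
By Lemma~\ref{lem:sign}, $\E M_1$ and $\E M_2$ are convex in the number of rows and in the number of columns. So $\E D_zM_i$ lies between the backward and forward difference quotients of $\E M_i$ over $\lfloor\theta^{-1/2}m\rfloor$ vertices.

For large $\theta$, the bound \eqref{eq:approx} holds at all these sizes, with the torus and the cubes kept fixed. The quotients therefore differ from those of $f$ by $O(\theta^{-1/2})$. Differentiability of $\phi$ gives
\[
\lim_{\theta\to\infty}\limsup_m|\E D_zM_i-\E D_zM|=0,\qquad i=1,2 .
\]
Lemma~\ref{lem:sign} also shows that each of $D_zM-D_zM_1$ and $D_zM_1-D_zM_2$ has a fixed sign. This proves \eqref{eq:local}.

Put $\chi=[D_zM_2]_K$. Lemma~\ref{lem:mom} and \eqref{eq:local} show that $\limsup_m\|D_zM-\chi\|_2$ is arbitrarily small if we choose first $K$ and then $\theta$ large. The variable $\chi$ is a bounded, almost everywhere continuous function of the position of $z$ in its cube and of the points within a fixed distance of $z$.

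Replacing $D_zM$ by $\chi$ in the definition of $V_k$ changes $\E V_k$ by at most $C\|D_zM-\chi\|_2$. The modified expectation is
\[
\E[\chi(z;\omega,\omega')\chi(z;\omega,\omega'')]-\E[\chi(z;\omega,\omega')\chi(z';\omega,\omega'')],
\]
where $z'$ and $\omega''$ are independent copies of $z$ and $\omega'$.

Take $k=\lceil sm\rceil$ with $s\in(0,1+\alpha)\setminus\{1\}$. Near $z$ and $z'$, the rows and columns of $\omega,\omega',\omega''$ converge to independent Poisson processes whose intensities depend only on $s$ and $\alpha$. So the modified expectation converges. As the approximation error is arbitrarily small, $\E V_{\lceil sm\rceil}$ converges too. By bounded convergence in $s$,
\[
\frac{\Var M}{m}=\frac1m\sum_k\E V_k
\]
converges to a constant $\sigma^2(\alpha)$.

\subsection{Conclusion}\label{sec:end}
In both models we now have $\E M/m\to c(\alpha)$ and $\Var M/m\to\sigma^2(\alpha)$. The second constant is positive by Lemma~\ref{lem:lower}. The first is positive because $M\ge\sum_i\xi_i^*$.

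Lemma~\ref{lem:conc} gives $m^{-1}\sum_kV_k\to\sigma^2(\alpha)$ in probability. Also $m^{-2}\sum_k\E\Delta_k^4\to0$, which implies the Lindeberg condition. These are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}. Hence $m^{-1/2}(M-\E M)$ converges in law to $N(0,\sigma^2(\alpha))$.

It remains to remove the truncation in Model I. Let $M'$ be the scaled cost without truncation. An edge of an optimal matching for the truncated weights satisfies $\xi_{ij}\le\xi_i^*+\hat v_j$. By Lemma~\ref{lem:mom}, the probability that this matching uses an edge of weight $m^{1/q}$ is $O(m^{-k})$ for every $k$. Outside this event, $M'=M$.

The maps $i\mapsto i+s\pmod m$, $0\le s<m$, give $m$ edge-disjoint many-to-one matchings. Their costs are independent, so
\[
\Prob(m^{-1/q}M'>t)\le(Cn^{1+\delta}t^{-\delta})^m .
\]
Thus $\E M'^4$ is at most a power of $m$ for large $m$. By Cauchy--Schwarz, $\E(M'-M)^2\to0$. All three limits therefore hold for $M'$. This completes the proofs of Theorems \ref{thm:main} and \ref{thm:const}.\qed

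\end{document}
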